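# Interaction-preserving discretization of all dimensions at once

Claude

*Autonomous unpublished manuscript*

**Abstract** A discretization that is to preserve interactions must coordinate its cut points across dimensions. Existing methods nevertheless treat one dimension at a time, because the joint search space is exponential. We study the joint problem for a natural description-length score: the information retained in a given family of subspaces, minus a price per cut point. If the cut points of each dimension follow a given hierarchy, we find the exact joint optimum in polynomial time, in any number of dimensions. For unrestricted cut points, we find in polynomial time a grid that scores at least as well as every other grid, provided that the competitor pays ρ times as much per cut. With T micro bins per dimension, ρ = ⌈log T⌉ suffices. For total correlation on n objects and subspaces of at most r dimensions, our main result gives ρ = O(r log³(r log n)), which for fixed r is O((log log n)³). Unless NP ⊆ BPP, no constant ρ is possible when the number of dimensions may grow, even for weighted pairwise interactions. The factor must be Ω(log T) in general, and Ω(log log N) with N equal-frequency micro bins.

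**Keywords** Discretization · Interaction preservation · Minimum description length · Submodularity · Approximation algorithms

## 1 Introduction

Many data mining methods need discrete input, and they can only find the structure that survives discretization. Nguyen et al. (2014) therefore asked for grids that preserve the interactions among dimensions. They defined an *ideal score*, based on the minimum description length (MDL) principle, that judges a whole grid. They did not optimize it, partly because it does not factor over dimensions and its search space is exponential. Their method, IPD, optimizes a substitute score for each dimension separately, and they note that the two scores have no formal connection.

Two examples show why the dimensions must be treated together. In the parity problem, a cut is useful only if all other relevant dimensions are cut too. A search that starts without cuts and changes one dimension at a time never moves.

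Judging each dimension against the undiscretized others avoids this trap, but falls into another. Let X₂ be uniform on 1, …, T and let X₁ be its parity. One cut in X₁ appears to preserve a full bit. Cuts in X₂ earn only O(1/T) bits each, so at a moderate price X₂ declines them all. We have then paid for a cut that preserves nothing.

We show that the joint problem can be solved, exactly or nearly so. Our contributions are:

(a) A polynomial-time algorithm for the exact joint optimum among hierarchical grids (Theorem 1).

(b) A polynomial-time algorithm that competes with all grids. For interactions of bounded order, it needs only a poly(log log n) advantage in the price of a cut (Theorem 2).

(c) Lower bounds showing that, unless NP ⊆ BPP, this doubly logarithmic behavior in the resolution of the data is unavoidable (Theorem 3).

Sect. 2 fixes the problem and Sect. 3 reviews related work. Sect. 4 treats hierarchical grids. Sects. 5 and 6 develop the main algorithm, and Sect. 7 gives the lower bounds. Discussion and conclusions follow in Sects. 8 and 9. Proofs are in the Appendix.

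## 2 General notions

We have n objects in m dimensions X₁, …, Xₘ. Each dimension is divided into at most T ordered *micro bins*, which may be its individual values. A *grid* S chooses, for each i, a set Sᵢ of boundaries between micro bins. These *cuts* divide the dimension into *bins*. We write |S| for the total number of cuts. Information is measured in nats, and log is to base 2.

Each dimension has a *reference distribution* πᵢ that gives every micro bin mass at least 1/N. For a subspace e ⊆ {1, …, m}, let

$$D_e(S)=\sum_{c}p(c)\ln\frac{p(c)}{\prod_{i\in e}\pi_i(c_i)} .$$

Here c ranges over the cells of S in e, and p(c) is the fraction of objects in c. The input lists subspaces e of size at most r, with weights $w_e\ge0$, and a price λ > 0. We assume r, N ≥ 2. The *gain* and the *score* of S are

$$G(S)=\sum_e w_eD_e(S),\qquad \lambda|S|-G(S).$$

Lower scores are better. Adding cuts never decreases G. Two choices of reference matter most.

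*Total correlation.* If πᵢ is the empirical marginal, $D_e$ is the total correlation of the discretized dimensions in e. For a pair, it is their mutual information. We may take N = n.

*The ideal score.* Let πᵢ be proportional to the number of representable values in a micro bin, and use the single subspace of all dimensions, with weight n. Encode the discretized objects by a Shannon code, and each exact value uniformly within its bin. This costs a constant minus G(S). Our score is then the ideal score of Nguyen et al., with a Shannon code as compressor and a flat model cost per cut. The code table is not charged separately.

**Definition 1** [*Competitive grid*] A grid S is *ρ-competitive* if

$$\lambda|S|-G(S)\ \le\ \rho\lambda|S^*|-G(S^*)\qquad\text{for every grid }S^*.$$

For ρ = 1 this is optimality. In general, the excess code length is at most ρ − 1 times the *model* cost of the best grid. It does not depend on how much of the data that grid leaves unexplained.

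Running times count operations on real numbers, including logarithms. With finite precision, the guarantees hold up to an exponentially small additive error, by weak convex optimization (Grötschel et al. 1988). Our lower bounds tolerate such errors.

## 3 Related work

### 3.1 Univariate discretization

In one dimension, dynamic programming finds the MDL-optimal histogram (Kontkanen and Myllymäki 2007). It also handles recursive dyadic partitions (Donoho 1997), where replacing an arbitrary cut by logarithmically many dyadic ones is a standard device. Both rely on a split creating independent subproblems. In a grid this fails, since every cut crosses the whole space.

### 3.2 Multivariate discretization

Friedman and Goldszmidt (1996) improve a joint MDL score one variable at a time. Reshef et al. (2011) fix one axis and optimize the other. Like IPD, these procedures come with no guarantee relative to the joint optimum on the given data.

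Approximation guarantees exist for related problems with a fixed budget. Muthukrishnan and Suel (2005) treat grid partitions of arrays. Jegelka et al. (2009) cluster each mode of a tensor separately and lose a factor proportional to its order. For tensor networks, Cedillo Vayson de Pradenne and Cotler (2026) obtain a relative error independent of the order. Such results bound the error by a multiple of the optimal *loss*, which can far exceed the entire gain. We know of no earlier polynomial-time guarantee for grids in the sense of Definition 1.

### 3.3 Other related work

We use the submodularity of entropy (Fujishige 1978), which Narasimhan et al. (2005) exploited for MDL clustering. Our main algorithm borrows four devices:

- merging disjoint pairs of adjacent bins (Acharya et al. 2015);
- greedy peeling for dense subgraphs (Charikar 2000);
- dyadic cells with one hole (Cohen et al. 1999);
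- the shortcut pointers of Fenwick (1994).

The lower bound builds on Khot et al. (2007, 2023) and Mossel et al. (2010).

## 4 Identifying the optimal hierarchical discretization

Call two grids *compatible* if, in each dimension, any bin of one and any bin of the other are nested or disjoint. The cuts of compatible grids reinforce each other.

**Lemma 1** *For compatible grids, G(S ∪ S′) + G(S ∩ S′) ≥ G(S) + G(S′).*

A *hierarchy* is an ordered binary tree whose leaves are the micro bins of a dimension. Its internal nodes correspond to the possible cuts. Given one hierarchy per dimension, a grid is *hierarchical* if it contains the ancestors of each of its cuts.

**Theorem 1** *Let cᵢ be concave functions, and let a(B) be an arbitrary cost for each possible bin B. For any m and r, a hierarchical grid minimizing*

$$F(S)=\sum_i c_i(|S_i|)+\sum_{B\text{ a bin of }S}a(B)-G(S)$$

*can be found in polynomial time. Moreover, let S′ᵢ be a largest optimal hierarchical cut set for dimension i when all other dimensions keep all their cuts. Then every hierarchical minimizer S satisfies Sᵢ ⊆ S′ᵢ.*

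Concave costs include the log-binomial cost that Nguyen et al. use for cut locations. The second statement links separate and joint optimization of the same score: on a hierarchy, the separate solution can err only by keeping too many cuts.

In a balanced hierarchy, adding all ancestors multiplies the size of a grid by at most ⌈log T⌉ and does not decrease its gain. This gives the following.

**Corollary 1** *For any m and r, a ⌈log T⌉-competitive grid can be found in polynomial time.*

## 5 Assessing candidate intervals

Corollary 1 is wasteful on short bins. Two cuts isolate such a bin, but the hierarchy charges for every level above it. We now skip most of these levels. Lemma 1 then no longer applies, and three other lemmas take its place.

Fix a current grid S. Let rate(S) be the maximum of (G(S ∪ A) − G(S))/|A| over nonempty sets A of new cuts, or 0 if there are none. We aim to find a set A that comes close to this rate.

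### 5.1 Frames

Lay out the micro bins of Xᵢ as consecutive intervals of [0, 1), with lengths given by πᵢ. Draw a random object, and let Uᵢ be uniform on its micro bin, independently for each i. Using U = (U₁, …, Uₘ) as data and length as reference, $D_e$ and G extend to tuples of arbitrary finite partitions of [0, 1). We write |V| for the length of a set V ⊆ [0, 1).

The bins of S are called *roots*. Halving a root t times gives the *dyadic intervals* of depth t. If Z has depth $t=j2^a$ with j odd, its *anchor* is its ancestor at depth $t-2^a$. Below depth $2^\ell$, an interval has at most ℓ iterated anchors.

**Definition 2** [*Frame*] A *frame* 𝒦 is a finite set of dyadic intervals that contains

1. all roots, and the anchor of each of its other members;
2. for any two disjoint members in the same root, the smallest dyadic interval containing both, and the two halves of that interval.

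We write |𝒦| for the number of non-root members, and 𝒫(𝒦) for the partitions generated by the members. Intersections of frames are frames, so each set ℒ of non-root intervals lies in a smallest frame cl(ℒ).

To build it, consider the forest formed by ℒ and all its ancestors. Add to ℒ the roots, the branching nodes of this forest and their halves, and then all iterated anchors. No step enlarges the forest below the roots, so the result is a frame. Hence |cl(ℒ)| = O(ℓ|ℒ|) if all depths are below $2^\ell$.

To turn a frame into a grid S[𝒦], add to S both ends of each micro bin that contains an endpoint of a non-root member. This adds at most 4|𝒦| cuts.

### 5.2 The value of an interval

Let Z be a non-root member of 𝒦 in dimension i. A *context* for Z is a pair (P, J) with

$$\operatorname{anchor}(Z)\supseteq P\supsetneq Z\supsetneq J,\qquad P\in\mathcal K,\quad J\in\mathcal K\cup\{\emptyset\}.$$

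Discretize the other dimensions by S[𝒦], and consider the drop in G when the two parts Z∖J and P∖Z are merged. This drop does not depend on the remaining parts of dimension i. The *value* val(Z, 𝒦) is the largest drop over all contexts.

Fix ℓ = ⌈C log(r log N)⌉ for a large absolute constant C, and let h = ⌈log N⌉ + ℓ, so that $h<2^\ell$. A *candidate* is a non-root dyadic interval of depth at most h whose parent, endpoints included, contains an end of a micro bin. There are O(mTh) candidates.

Each interval chooses its most favorable context. Even so, the values do not overstate the gain by much.

**Lemma 2** *For every set ℒ of candidates, with 𝒦 = cl(ℒ),*

$$\sum_{Z\in\mathcal L}\operatorname{val}(Z,\mathcal K)\le O(r\ell)\,\big(G(S[\mathcal K])-G(S)\big).$$

Conversely, low values certify that no frame gains much.

**Lemma 3** *Start with the set ℒ of all candidates. Suppose they can all be deleted, one at a time, such that val(Z, cl(ℒ)) < τ holds just before Z is deleted. Then every frame 𝒦\* of roots and candidates satisfies G(𝒫(𝒦\*)) − G(S) ≤ τ|𝒦\*|.*

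Finally, frames are almost as efficient as arbitrary cuts.

**Lemma 4** *If rate(S) > 0, there is a frame 𝒦\* of roots and candidates, with |𝒦\*| > 0, such that*

$$G(\mathcal P(\mathcal K^*))-G(S)\ge\Omega(\operatorname{rate}(S)/\ell)\,|\mathcal K^*|.$$

## 6 The algorithm

Algorithm 1 alternates between pruning cheap cuts and adding valuable ones. It uses the threshold τ = C′rℓ²λ, for a large absolute constant C′.

**Algorithm 1: Prune and refine**

```
1  S ← all cuts
2  loop
3      O ← the 1st, 3rd, 5th, ... cuts of S in each dimension
4      R ← a subset of O minimizing G(S) − G(S∖R) − 2λ|R|
5      if this minimum is negative then S ← S∖R
6      else
7          L ← all candidates for S
8          while some Z in L has val(Z, cl(L)) < τ do delete Z from L
9          if L is empty then return S
10         S ← S[cl(L)]
```

**Theorem 2** *Suppose that all subspaces have at most r dimensions and all reference masses are at least 1/N. Algorithm 1 returns an O(r log³(r log N))-competitive grid. It changes S at most 3mT times, and its running time is polynomial in n, m, T, log N and the number of subspaces.*

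The degree of this polynomial does not depend on r. For the total correlation of a fixed number of dimensions, or for the sum of all pairwise mutual informations in any number of dimensions, the factor is O((log log n)³). This holds even if every gap between data values is a possible cut.

## 7 Lower bounds

**Theorem 3** *Assume NP ⊄ BPP. There is a constant c > 0 for which the following hold, with m part of the input.*

(a) *For each sufficiently large fixed T, no polynomial-time algorithm is (c log T)-competitive on all data with at most T micro bins per dimension.*

(b) *For each sufficiently large fixed power of two N, no polynomial-time algorithm is (c log log N)-competitive on all data with N equal-frequency micro bins per dimension.*

*Both statements hold even if G is a weighted sum of pairwise mutual informations and an additive error λm is allowed.*

So Corollary 1 is optimal as a function of T, up to a constant. For N equal-frequency micro bins and any fixed order r ≥ 2, the best factor for total correlation lies between Ω(log log N) and O((log log N)³).

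The hard instances have geometrically decaying marginals. On such data, one well-placed cut can serve interactions at log T different scales, but finding its place is intractable.

## 8 Discussion

The guarantees concern the score on the given data. They do not prevent overfitting, which must be controlled through λ, the micro bins and the subspaces. They also do not cover a model cost per cell, or the itemset compressors that Nguyen et al. use for evaluation.

Three questions remain open. Which exponent between 1 and 3 is correct? Is the factor r in Theorem 2 needed? Does a lower bound like Theorem 3 hold for fixed m? We have not tuned the constants or the running time, and we report no experiments.

## 9 Conclusion

For information scores with a price per cut, the exponential search space does not force us to discretize dimensions separately. Hierarchical grids can be optimized exactly. For interactions of bounded order, competing with all grids costs only a polynomial in log log N in the price of a cut. A factor of this kind is unavoidable unless NP ⊆ BPP.

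## 10 Appendix

Let d(x, y) = x ln(x/y) − x + y and ψ(x) = d(x, 1). We use the elementary bounds

$$\frac{(x-y)^2}{2\max(x,y)}\le d(x,y)\le\frac{(x-y)^2}{y}.\tag{1}$$

### 10.1 Proofs of Lemma 1 and Theorem 1

*Proof (Lemma 1)* By compatibility, each bin of S ∩ S′ is left whole by one of S and S′, and is subdivided by the other exactly as by S ∪ S′. So the bins of S and S′ form the same multiset as the bins of S ∪ S′ and S ∩ S′. Any sum of costs over bins thus has the same total on both pairs.

Let Q(S) be the cell of a random object in subspace e. Then $D_e(S)$ is −H(Q(S)) plus a sum of costs over bins. Since Q(S ∩ S′) is a function of each of Q(S) and Q(S′),

$$D_e(S\cup S')+D_e(S\cap S')-D_e(S)-D_e(S')=I\big(Q(S);Q(S')\mid Q(S\cap S')\big)\ge0.\qquad\square$$

*Proof (Theorem 1)* Hierarchical grids are the ideals of the ancestor order, so they are closed under union and intersection. They are pairwise compatible, because their bins are nodes of the hierarchies. On this lattice, −G is submodular by Lemma 1, the bin costs are modular, and concave functions of |Sᵢ| are submodular. A submodular function on the ideals of a given partial order can be minimized with polynomially many evaluations and operations (Schrijver 2000).

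Let S be a minimizer, and let S′ consist of S′ᵢ and all cuts in the other dimensions. Then F(S ∪ S′) ≤ F(S′) + F(S) − F(S ∩ S′) ≤ F(S′). So Sᵢ ∪ S′ᵢ is also optimal for dimension i, and must equal S′ᵢ. □

### 10.2 Three facts about partitions

Rescale a root to unit length, and let μ be a distribution on it with a density. Write $u_V=\mu(V)/|V|$, and put

$$\operatorname{Ent}_{\mathcal P}(\mu)=\sum_{V\in\mathcal P}\mu(V)\ln u_V,\qquad \operatorname{drop}_\mu(V,V')=\mu(V)\ln\frac{u_V}{u_{V\cup V'}}+\mu(V')\ln\frac{u_{V'}}{u_{V\cup V'}}.$$

Fix i ∈ e, and let Y record the parts of the other dimensions of e. Let μ be the conditional law of Uᵢ given its root and Y, and let 𝔼 average over the root and Y.

**(F1)** By the chain rule, replacing the roots of dimension i by a finer partition 𝒫ᵢ raises $D_e$ by $\mathbb E\operatorname{Ent}_{\mathcal P_i}(\mu)$.

**(F2)** Merging two parts V, V′ of one root lowers $D_e$ by $\mathbb E\operatorname{drop}_\mu(V,V')$, where the other roots contribute zero. The function drop is convex and homogeneous in μ. So this quantity cannot grow if Y is replaced by a function of Y and independent noise.

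**(F3)** Suppose a grid has both ends of every micro bin whose interior contains a boundary of 𝒫, and has all other boundaries of 𝒫 as cuts. Then the part of each Uᵢ is a function of its bin and independent noise. By data processing, replacing 𝒫 by the grid, in any set of dimensions, does not lower $D_e$.

### 10.3 Proof of Lemma 2

Fix a maximizing context (P, J) for each Z ∈ ℒ. We show that on every root, and for every μ,

$$\sum_Z\operatorname{drop}_\mu(Z\setminus J,\,P\setminus Z)\le O(\ell)\,E,\qquad E=\operatorname{Ent}_{\mathcal P(\mathcal K)}(\mu).\tag{2}$$

By (F1)–(F3), each i ∈ e then contributes at most $O(\ell)\,w_e\,(D_e(S[\mathcal K])-D_e(S))$ to the sum of values. Summing over i and e proves the lemma.

To prove (2), we may assume that μ has constant density on each part of 𝒫(𝒦).

*Step 1: separating the hole.* Let q = μ(J)/μ(Z) and p = |J|/|Z| ≤ 1/2, with q = p if μ(Z) = 0. We claim that

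$$\operatorname{drop}_\mu(Z\setminus J,P\setminus Z)\le8|Z|\,d(u_Z,u_P)+8\mu(Z)(q-p)^2.\tag{3}$$

We may assume $u_P>0$. For every y > 0 we have $\operatorname{drop}_\mu(V,V')\le|V|d(u_V,y)+|V'|d(u_{V'},y)$, as the difference is $|V\cup V'|\,d(u_{V\cup V'},y)$. Take $y=u_P$. Since |P∖Z| ≥ |P|/2 and $\max(u_Z,u_P)\le u_P|P|/|Z|$, (1) gives

$$|P\setminus Z|\,d(u_{P\setminus Z},u_P)\le\frac{|Z|^2(u_Z-u_P)^2}{|P\setminus Z|\,u_P}\le4|Z|\,d(u_Z,u_P).$$

This settles the case $u_Z=0$. Otherwise $u_{Z\setminus J}=xu_Z$, where x = (1 − q)/(1 − p) satisfies |x − 1| ≤ min(1, 2|q − p|). With $L=\ln(u_Z/u_P)$,

$$d(xu_Z,u_P)=d(u_Z,u_P)+u_Z\psi(x)+u_Z(x-1)L .$$

Here ψ(x) ≤ (x − 1)² and |(x − 1)L| ≤ (x − 1)² + min(|L|, L²). Also $d(u_Z,u_P)=u_Z(L-1+\exp(-L))\ge u_Z\min(|L|,L^2)/3$. So $d(xu_Z,u_P)\le4d(u_Z,u_P)+8u_Z(q-p)^2$, and (3) follows.

*Step 2: the second terms of (3) sum to O(E).* Write the masses of the halves of a dyadic interval I as $\mu(I)(1/2\pm\beta_I)$, with $\beta_I\ge0$. The chain rule and Pinsker's inequality give $\sum_I\mu(I)\beta_I^2\le E/2$. If $\beta_Z>1/4$, the term μ(Z)(q − p)² is at most $16\mu(Z)\beta_Z^2$, so these Z contribute O(E).

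For the other Z, with μ(Z) > 0 and J ≠ ∅, let $Z=I_0\supset\dots\supset I_t=J$ be the dyadic path. Telescoping gives

$$\mu(J)-p\mu(Z)=\sum_{s<t}\pm2^{-(t-1-s)}\mu(I_s)\beta_{I_s}.$$

By Cauchy–Schwarz,

$$\mu(Z)(q-p)^2\le\frac43\sum_{I\subseteq Z}\frac{\mu(I)}{\mu(Z)}\,\mu(I)\beta_I^2 .$$

For fixed I, the masses of successive intervals Z ⊇ I with $\beta_Z\le1/4$ grow by a factor of at least 4/3. Their ratios μ(I)/μ(Z) therefore sum to at most 4, which proves the claim.

*Step 3: a maximal inequality.* Let $y_0=1,y_1,\dots,y_t=x$ be a nonnegative martingale. We claim that

$$\mathbb E\max_s d(x,y_s)\le O(1)\,\mathbb E\psi(x).\tag{4}$$

We have d(x, y) = ψ(x) + y − 1 + x ln(1/y). Young's inequality gives x ln(1/y) ≤ ψ(x) + 1/y − 1. Hence

$$d(x,y)\le\begin{cases}2\psi(x)+2\min\big(|y-1|,(y-1)^2\big)&\text{if }y\ge1/2,\\ \psi(x)+x\ln(1/y)&\text{if }y<1/2.\end{cases}$$

Let $M=\max_s|y_s-1|$. Doob's inequality with truncation gives Pr(M > z) ≤ (2/z) 𝔼[|x − 1|; |x − 1| > z/2]. Integrating,

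$$\mathbb E\min(M,M^2)\le4\,\mathbb E\Big[|x-1|\int_0^{2|x-1|}\min(1,1/z)\,dz\Big]=O(1)\,\mathbb E\psi(x).$$

Now let $y_*=\min_s y_s$. For z ≤ 1/2, stopping at the first value below z gives $\mathbb E[x;\,y_*<z]\le z\Pr(M>1/2)$. Therefore

$$\mathbb E\big[x\ln(1/y_*);\,y_*<\tfrac12\big]=\ln2\;\mathbb E[x;\,y_*<\tfrac12]+\int_0^{1/2}\mathbb E[x;\,y_*<z]\frac{dz}{z}\le\Pr(M>\tfrac12).$$

This is at most 4 𝔼 min(M, M²), which proves (4).

*Step 4: the first terms of (3) sum to O(ℓE).* Group the intervals Z by their anchor R and their distance $2^a$ from it. The members of a group are disjoint, and each P lies between Z and R. Apply (4) to the dyadic averages of the density on R, divided by $u_R$. The group contributes at most

$$O(1)\sum_{I}\mu(I)\ln(u_I/u_R),$$

where I ranges over all intervals $2^a$ levels below R. For fixed a, the depths of the anchors are multiples of $2^a$. So these sums total at most E, by the chain rule. There are at most ℓ values of a, and (2) follows. □

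### 10.4 Proof of Lemma 3

During the deletions, the frame 𝒦\* ∩ cl(ℒ) shrinks from 𝒦\* to the set of roots. Consider one step, in which it shrinks from 𝒞 to 𝒞′. Remove the members of 𝒞∖𝒞′ singly, deepest first. At equal depth, first remove those that contain no member of 𝒞′. It suffices to show that each removal lowers the gain of the generated partitions by at most τ.

Consider the removal of Z. All remaining members strictly inside Z belong to 𝒞′. At most one of them is maximal. Otherwise the smallest dyadic interval containing two maximal ones would lie in 𝒞′, and so strictly inside Z, contradicting maximality. Let J be this maximal member, or ∅ if there is none. Let P be the smallest remaining member strictly containing Z. The anchor of Z has not been removed, so (P, J) is a context.

Suppose first that no remaining member inside P is disjoint from Z. Then removing Z merges the parts Z∖J and P∖Z. Since Z has left cl(ℒ), it was deleted from ℒ at this step or earlier. At that time cl(ℒ) contained 𝒞. So (P, J) was an available context, and the other dimensions were at least as informative as now. By (F2) and (F3), the drop is below τ.

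Suppose instead that some remaining Z′ ⊂ P is disjoint from Z. The frame 𝒞 contains the smallest dyadic interval containing both, and its halves. Nothing shallower than Z has been removed, so that interval is P, and Z is one of its halves.

The other half still remains. Otherwise Z′ would lie strictly inside it and belong to 𝒞′. By the removal order, Z would also contain a member of 𝒞′, and the frame property would force Z ∈ 𝒞′. Since P and its other half determine Z, removing Z does not change the partition. □

### 10.5 Proof of Lemma 4

*Step 1: comparing two partitions.* Let 𝒫 and 𝒬 partition a root, with common refinement 𝒰. Suppose that for every B ∈ 𝒬, the parts of 𝒫 that meet B without lying inside it have total length at most δ|B|, where δ ≤ 1/(r + 1). We claim that

$$\operatorname{Ent}_{\mathcal Q}(\mu)\le(1+1/r)\operatorname{Ent}_{\mathcal P}(\mu)+12r\delta\operatorname{Ent}_{\mathcal U}(\mu).\tag{5}$$

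For V ∈ 𝒫, put $\kappa_V(B)=\mu(V\cap B)/\mu(V)$ and $\kappa^0_V(B)=|V\cap B|/|V|$. If μ(V) = 0, set $\kappa_V=\kappa_V^0$. Define

$$\nu(B)=\sum_V|V|\kappa_V(B)=|B|(1+\xi_B).$$

The channel κ maps μ on 𝒫 to μ on 𝒬, and maps length to ν. So $\mathrm{KL}(\mu\|\nu)\le\operatorname{Ent}_{\mathcal P}(\mu)$, where the divergence is taken on 𝒬.

Let $s_V=\|\kappa_V-\kappa_V^0\|_2^2\le2$. The hypothesis gives $|\xi_B|\le\delta$, and with Cauchy–Schwarz it gives $\sum_B|B|\xi_B^2\le\delta\sum_V|V|s_V$. By Pinsker's inequality, $\mathrm{KL}(\kappa_V\|\kappa^0_V)\ge\frac12\|\kappa_V-\kappa^0_V\|_1^2\ge s_V$. Hence

$$\operatorname{Ent}_{\mathcal U}(\mu)\ge\sum_V|V|\big(\psi(u_V)+u_Vs_V\big)\ge\sum_V|V|\big(1-\exp(-s_V)\big)\ge\frac13\sum_V|V|s_V .$$

Finally, the variational formula for divergence gives

$$\operatorname{Ent}_{\mathcal Q}(\mu)=\mathrm{KL}(\mu\|\nu)+\sum_B\mu(B)\ln(1+\xi_B)\le\Big(1+\frac1r\Big)\mathrm{KL}(\mu\|\nu)+\frac1r\ln\sum_B|B|(1+\xi_B)^{r+1}.$$

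Since $\sum_B|B|\xi_B=0$ and $(r+1)|\xi_B|\le1$, the last sum is at most $1+(r+1)^2\sum_B|B|\xi_B^2$. This proves (5).

*Step 2: the frame.* Let A attain rate(S), and put k = |A|. At most 2k bins B of S ∪ A are not roots. For each, take the least depth at which dyadic intervals have length at most $2^{-\ell}|B|$. This depth is at most h. Call the first and last intervals of that depth that meet B its *windows*.

Select the ℓ + 1 nearest proper ancestors of each window, as far as they exist. Select also the O(k) branching nodes of the forest formed by the windows and their ancestors. Let 𝒦\* consist of the roots, the selected intervals, their halves, and all iterated anchors of these. This is a frame of roots and candidates.

The iterated anchors of a half of P are among P and the iterated anchors of P. So each chain of selected ancestors, and each branching node, accounts for O(ℓ) members. Thus |𝒦\*| = O(kℓ).

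Consider a maximal dyadic interval lying between the two windows of B. It is at most $2^\ell$ times as long as a window, and its parent contains a window. So it belongs to 𝒦\*, as do the windows. Every part of 𝒫 = 𝒫(𝒦\*) that meets B therefore lies inside B or inside one of its windows. Hence (5) applies to the partitions 𝒬 given by S ∪ A, with $\delta=2^{1-\ell}$.

*Step 3: all dimensions.* Put $g_e=D_e-D_e(S)$ and g = G − G(S). In a subspace e, replace 𝒬ᵢ by 𝒫ᵢ one dimension at a time. By (F1) and (5), the value of $g_e$ before a replacement is at most 1 + 1/r times its value afterwards, plus $12r\delta\,g_e(\mathcal U)$. After at most r replacements, and summing over e,

$$k\cdot\operatorname{rate}(S)=g(\mathcal Q)\le3g(\mathcal P)+36r^2\delta\,g(\mathcal U).$$

The partitions 𝒰 have O(kℓ) new boundaries. By (F3) and the definition of the rate, g(𝒰) ≤ O(kℓ) rate(S). For large C, the last term is therefore at most k · rate(S)/2. So g(𝒫) ≥ k · rate(S)/6. □

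### 10.6 Proof of Theorem 2

*Running time.* The grids S∖R with R ⊆ O are pairwise compatible. So Line 4 is a submodular minimization, by Lemma 1. Each value in Line 8 is a maximum over polynomially many contexts. Each drop is computable in polynomial time, since Y takes at most n values.

Line 10 adds O(ℓ|ℒ|) cuts. By Lemma 2, it gains Ω(τ|ℒ|/(rℓ)). For large C′, it therefore adds at least one cut and gains at least 4λ per added cut. Line 5 loses less than 2λ per removed cut. So every change raises G(S) − 3λ|S| by at least λ. This quantity starts within 3λmT of the largest possible gain, which bounds the number of changes by 3mT.

*Quality.* Let S be the output. Lemmas 3 and 4 give rate(S) = O(τℓ) = O(rℓ³λ).

Take any grid S\* with k cuts. Let S⁺ ⊆ S consist of S ∩ S\* and the cuts that bound those bins of S that S\* subdivides. Then |S⁺| ≤ 2k. The grids S and S⁺ ∪ S\* are compatible, with intersection S⁺. By Lemma 1,

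$$G(S^*)\le G(S^+\cup S^*)\le G(S^+)+G(S\cup S^*)-G(S)\le G(S^+)+k\cdot\operatorname{rate}(S).$$

The set R = O∖S⁺ has at least |S|/2 − 2k members. Since Line 5 did not apply,

$$G(S^+)\le G(S\setminus R)\le G(S)-2\lambda|R|\le G(S)-\lambda|S|+4\lambda k .$$

Together these give λ|S| − G(S) ≤ (4λ + rate(S))k − G(S\*). □

### 10.7 Proof of Theorem 3

We use two published results.

*Unique games* (Khot et al. 2023). An instance is a distribution on constraints (u, p, σ) of a bipartite graph, where σ permutes the labels 1, …, R. A labeling L satisfies the constraint if L(u) = σ(L(p)). For every η > 0 there is an R for which it is NP-hard to distinguish value at least 1/3 from value at most η.

*Noise stability* (Mossel et al. 2010, Theorem 4.4). Let x be uniform on $\mathbb Z_q^R$. Let y keep each coordinate of x with probability 1/3, and resample it otherwise. For every q there are γ > 0 and t, independent of R, with the following property. If $g:\mathbb Z_q^R\to[0,1]$ has all its degree-at-most-t influences at most γ, then

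$$\mathbb E\,g(x)g(y)\le(\mathbb Eg)^{3/2}+\frac1{2q}.\tag{6}$$

Here we have bounded the Gaussian noise stability in their theorem by hypercontractivity.

*Step 1: linear equations.* We claim that, for each fixed q, it is NP-hard to distinguish the following cases. The input is a distribution on triples (v, w, a), where v and w lie in disjoint vertex sets of equal size and $a\in\mathbb Z_q$.

- **Yes.** Some labels $z_v,z_w\in\mathbb Z_q$ satisfy $z_v+z_w=a$ with probability at least 1/27.
- **No.** For all functions $f_v,f_w:\mathbb Z_q\to[0,1]$, with means $\theta_v,\theta_w$, and for uniform s,

$$\mathbb E\,f_v(s)f_w(a-s)\le\tfrac12\,\mathbb E\big(\theta_v^{3/2}+\theta_w^{3/2}\big)+1/q.\tag{7}$$

We use the reduction of Khot et al. (2007). Each side consists of the pairs (p, x̄) with $\bar x\in\mathbb Z_q^R$ and x̄₁ = 0. Draw u, two independent constraints (p, σ) and (p′, σ′) at u, and x, y as above. Write x∘σ = x̄ + α**1** and y∘σ′ = ȳ + β**1**. Output v = (p, x̄), w = (p′, ȳ) and a = β − α.

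If the game has value at least 1/3, set $z_v=\bar x_{L(p)}$ and $z_w=-\bar y_{L(p')}$. These labels succeed with probability at least (1/3)² · (1/3).

Suppose the value is at most η. Put $F_p(\bar x+\alpha\mathbf 1)=f_{(p,\bar x)}(-\alpha)$, and let $g_u(x)$ average $F_p(x\circ\sigma)$ over the constraints at u. Define $g'_u$ likewise from $F'_{p'}(\bar y+\beta\mathbf 1)=f_{(p',\bar y)}(\beta)$. Adding a common uniform constant to x and y preserves their law and the output, and makes α uniform. So the left side of (7) equals $\mathbb E\,g_u(x)g'_u(y)$. The noise operator is positive semidefinite, so this is at most the average of $\mathbb E\,g_u(x)g_u(y)$ and $\mathbb E\,g'_u(x)g'_u(y)$.

If $g_u$ has a low-degree influence above γ, label u by that coordinate. Label p at random by one of the at most 2t/γ coordinates whose low-degree influence on $F_p$ is at least γ/2. Influences are convex, so this satisfies in expectation at least a γ²/(4t) fraction of the constraints at each such u. These u therefore have probability at most 4tη/γ², which is at most 1/(2q) for small η. The same holds for $g'_u$. Now (6) and Jensen's inequality give (7).

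Let n₀ be the size of a side. Replace each vertex of probability p by q⁵⌈pn₀⌉ copies, and let triples choose copies uniformly and independently. Both cases are preserved, the second by averaging over copies. With m vertices in total, each vertex now has probability at most 4/m, and each pair at most 4/(mq⁵).

*Step 2: one pair of dimensions.* From here on q is large. Each vertex becomes a dimension with values 0, …, 2q. Put $\varepsilon=2^{-4q}$ and $\pi(j)=\varepsilon2^{-j}$ for j ≥ 1, and give 0 the remaining mass.

A *test* is a tuple (v, w, a, Δ). To draw one, take a random triple, lift a to a random one of its two representatives in 1, …, 2q, and choose Δ uniformly from the Λ = ⌊log q⌋ + 1 powers of two that are at most q. Put $b=\varepsilon^22^{\Delta-a}$. The test prescribes for (v, w) the joint law

$$\pi\otimes\pi+b\sum_{\substack{1\le j,j'\le2q\\ j+j'=a+\Delta}}(\mathbf 1_j-\mathbf 1_0)\otimes(\mathbf 1_{j'}-\mathbf 1_0).\tag{8}$$

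Both marginals are π. Call the pairs (j, j′) in this sum *planted*.

Let I be the mutual information of (8) after discretization by S. It equals $\sum_c\pi(c)\psi(1+\zeta_c)$, where π(c) is the product mass of cell c and $\zeta_c$ is its relative excess. For ζ ≥ 0,

$$\tfrac12\zeta\ln(1+\zeta)\le\psi(1+\zeta)\le\zeta\ln(1+\zeta).\tag{9}$$

Suppose v and w each have one cut, just below $z_v,z_w\in\{1,\dots,q\}$, and $z_v+z_w=a$. The upper cell contains Δ + 1 planted pairs and has product mass at most $4b2^{-\Delta}$. By (9),

$$I=\Omega(b\Delta^2).\tag{10}$$

Now let S be arbitrary. There are O(q) cells with a side containing 0. Each has product mass at least $\varepsilon2^{-2q-1}$ and is perturbed by at most 2qb. By (1), they contribute $O(q^3b^22^{2q}/\varepsilon)\le b$ in total.

Let $\delta_v(j)$ be j minus the first value of its bin, or ∞ if that bin contains 0. In any other cell, all planted pairs have the same value $g=\delta_v(j)+\delta_w(j')$. There are at most g + 1 of them, and the product mass is at least $b2^{g-2\Delta}$. By (9), each contributes at most

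$$b\ln\big(1+(g+1)2^{2\Delta-g}\big).$$

This is always O(bΔ). If g > 8Δ, it is $O(b2^{-\delta_v(j)/2})$, and these bounds sum to $O(b|S_v|)$. Let K count the planted pairs with $\delta_v(j),\delta_w(j')\le8\Delta$. We have shown that

$$\frac{\Lambda I}{b\Delta^2}=O(H_S),\qquad H_S:=\Lambda\Big(\frac K\Delta+\frac{|S_v|+1}{\Delta^2}\Big)=O(q\Lambda).\tag{11}$$

*Step 3: summing over scales.* Assume the No case, and fix Δ. Let $f_v$ indicate the residues of those j with $\delta_v(j)\le8\Delta$. Let $f_w$ indicate the residues of j′ − Δ with $\delta_w(j')\le8\Delta$. Then

$$K\le2\sum_sf_v(s)f_w(a-s),\qquad\theta_v\le\min(1,9\Delta|S_v|/q),$$

and likewise for $\theta_w$. Summing two geometric series gives

$$\sum_\Delta\frac q\Delta\min\Big(1,\frac{9\Delta|S_v|}q\Big)^{3/2}=O(|S_v|).$$

Hence (7) yields $\mathbb EH_S=O(1+|S|/m)$ for every grid S.

*Step 4: a sparse instance.* Draw M = q⁴m independent tests. Apply Hoeffding's inequality and a union bound over the $2^{2qm}$ grids. With high probability, the sample mean of each $H_S$ exceeds its expectation by at most 1.

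Discard each test that shares its pair with another, or has an endpoint lying in more than q⁵ tests. The expected discarded fraction is O(1/q). The remaining pairs are our subspaces, with weights mΛ/(MbΔ²).

By (10) and (11), there are absolute constants c₁, C₁ > 0 for which the following hold with probability at least 0.9.

- **Yes.** Some grid with m cuts has gain at least c₁Λm.
- **No.** Every grid has G(S) ≤ C₁(|S| + m).

*Step 5: an explicit database.* Partition the remaining pairs greedily into D = 2q⁵ matchings, some possibly empty. To draw an object, choose a matching uniformly. Give each of its pairs the law (8) with b replaced by Db. This is nonnegative, because $Db\le\varepsilon2^{-2q-1}$. Give each unmatched vertex the law π, and make all these blocks pairwise independent. Every subspace then has exactly the law (8).

All probabilities within a block are multiples of $2^{-O(q)}$. So the blocks can be generated from the values of one random affine function on a binary field of size $2^{O(q)}m$. Listing all matchings and affine functions gives a database of polynomial size.

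*Step 6: the gap.* Set λ = 2C₁. In the No case, every grid has G(S) − λ|S| ≤ λm. In the Yes case, a ρ-competitive grid with additive error λm has

$$G(S)-\lambda|S|\ge(c_1\Lambda-\rho\lambda-\lambda)m .$$

For ρ ≤ c₁Λ/(2λ) and large q, this exceeds 2λm. So such an algorithm distinguishes the two cases. Taking q = ⌊(T − 1)/2⌋ proves (a).

For (b), take q = ⌊(log N)/6⌋. In Step 5, split each value j into Nπ(j) micro bins, chosen uniformly and independently within each block. All N micro bins then have equal frequency. The Yes case is unchanged. By (F3), every grid is dominated by a grid on the original values with at most twice as many cuts. The No bound becomes C₁(2|S| + m), and the same λ works. □

## References

Acharya J, Diakonikolas I, Hegde C, Li J, Schmidt L (2015) Fast and near-optimal algorithms for approximating distributions by histograms. In: PODS

Cedillo Vayson de Pradenne C, Cotler J (2026) Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148

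Charikar M (2000) Greedy approximation algorithms for finding dense components in a graph. In: APPROX

Cohen A, DeVore R, Petrushev P, Xu H (1999) Nonlinear approximation and the space BV(ℝ²). Am J Math 121(3):587–628

Donoho DL (1997) CART and best-ortho-basis: a connection. Ann Stat 25(5):1870–1911

Fenwick PM (1994) A new data structure for cumulative frequency tables. Softw Pract Exp 24(3):327–336

Friedman N, Goldszmidt M (1996) Discretizing continuous attributes while learning Bayesian networks. In: ICML

Fujishige S (1978) Polymatroidal dependence structure of a set of random variables. Inf Control 39(1):55–72

Grötschel M, Lovász L, Schrijver A (1988) Geometric algorithms and combinatorial optimization. Springer, Berlin

Jegelka S, Sra S, Banerjee A (2009) Approximation algorithms for tensor clustering. In: ALT. Extended version: arXiv:0812.0389

Khot S, Kindler G, Mossel E, O'Donnell R (2007) Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J Comput 37(1):319–357

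Khot S, Minzer D, Safra M (2023) Pseudorandom sets in Grassmann graph have near-perfect expansion. Ann Math 198(1):1–92

Kontkanen P, Myllymäki P (2007) MDL histogram density estimation. In: AISTATS

Mossel E, O'Donnell R, Oleszkiewicz K (2010) Noise stability of functions with low influences: invariance and optimality. Ann Math 171(1):295–341

Muthukrishnan S, Suel T (2005) Approximation algorithms for array partitioning problems. J Algorithms 54(1):85–104

Narasimhan M, Jojic N, Bilmes J (2005) Q-clustering. In: NIPS

Nguyen HV, Müller E, Vreeken J, Böhm K (2014) Unsupervised interaction-preserving discretization of multivariate data. Data Min Knowl Disc. doi:10.1007/s10618-014-0350-5

Reshef DN, Reshef YA, Finucane HK, et al (2011) Detecting novel associations in large data sets. Science 334(6062):1518–1524

Schrijver A (2000) A combinatorial algorithm minimizing submodular functions in strongly polynomial time. J Comb Theory Ser B 80(2):346–355
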